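# On the stability attainable by small corrections in a lexicographic integer problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The lexicographic minimization of absolute values of linear functions over a set of $N\ge2$ integer points in $n$ variables is considered, with changes of coefficients measured in the norm $l_\infty$. It is proved that a correction of size at most $\delta$ can always make the radii of all five standard types of stability at least $\gamma\delta/(N\log^4N)$, where $\gamma>0$ is an absolute constant. An example shows that for $N\ge3$ no guarantee can exceed $8\delta/(N-1)$. The worst-case order is exactly $\delta/N$ for fixed $n$ and for points of equal $l_1$ norm. For Boolean problems it is $\delta/\min\{n,N\}$.

**Keywords:** lexicographic integer optimization, absolute values of linear functions, stability radius, regularization, plank theorem.

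## 1. Introduction

The coefficients of an optimization model are seldom known exactly, so one asks whether its solutions survive small errors (see, e.g., Sotskov et al., 1995). If they do not, one may try to replace the problem by a nearby stable one. Such regularization has been studied for vector problems with linear criteria (see, e.g., Emelichev and Yanushkevich, 1999; Emelichev and Podkopaev, 2001; Emelichev et al., 2002).

Emelichev, Gurevsky and Kuzmin (2010) found criteria for five types of stability of the lexicographic integer problem whose objectives are absolute values of linear functions. The Boolean case had been treated by Emelichev and Gurevsky (2007b). Estimates of the stability radius of a given Boolean problem appear in Gurevskii and Emelichev (2006) and Emelichev and Gurevsky (2007a). The criteria imply that an arbitrarily small correction makes any problem stable in all five senses, but they do not say how stable. Here we determine how far this conclusion can be made quantitative.

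The question is geometric. Given $N$ affine functions on a cube of radius $\delta$, we need a large subcube on which one of them stays least in absolute value. Ball (1991) proved that $K$ hyperplanes always miss the interior of some subcube of radius $\delta/(K+1)$. Our problem involves up to $N^2$ hyperplanes, so his theorem gives $\delta/(N^2+1)$. We know of no earlier bound of better order that is independent of the dimension. Without absolute values, the radius $\delta/N$ follows from Akopyan and Karasev (2012); see also Kadets (2005). These results require convex regions, whereas the region in which $|h_i|$ is least may be disconnected.

We improve the exponent of $N$ from $-2$ to $-1$, up to a logarithmic factor, and show that $-1$ is optimal. In three classes of problems we find the exact order. Our starting device, maximizing a convex function minus a quadratic one, is a form of the lemma of Bang (1951); for extensions of that lemma see Balitskiy (2020) and Ambrus (2022). The new step is to repeat this maximization on a sequence of scales.

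## 2. Basic definitions and notations

Let $X\subset\mathbf Z^n$, $n\ge2$, $2\le N=|X|<\infty$, and let $C$ be a real $m\times n$ matrix with rows $C_1,\dots,C_m$. The problem $Z^m(C)$ is to minimize $(|C_1x|,\dots,|C_mx|)$ lexicographically over $X$. Its set of optima is $L^m(C)$.

We write $\|\cdot\|$ for the norm $l_\infty$ of a row or a matrix, $\|\cdot\|_1$ for the norm $l_1$, and $B(z,r)$ for the open $l_\infty$ ball. Logarithms are binary.

The five types of stability ask for $\varepsilon>0$ such that, for all $C'$ with $\|C'\|<\varepsilon$:

1. $L^m(C+C')\subseteq L^m(C)$ (stability);
2. $L^m(C+C')\cap L^m(C)\ne\emptyset$ (strong stability);
3. $L^m(C)\subseteq L^m(C+C')$ (quasi-stability);
4. one and the same $x^0\in L^m(C)$ belongs to $L^m(C+C')$ (strong quasi-stability);
5. $L^m(C+C')=L^m(C)$ (unalterability).

The radius $\rho_s(C)$ of type $s$ is the supremum of such $\varepsilon$, and is zero if there is none. For $\delta>0$, the *attainable radius* is

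$$R_s=R_s(X,C,\delta)=\sup\{\rho_s(D):\ \|D-C\|\le\delta\}.$$

The definitions give $R_5\le R_s\le R_2$ for every $s$. We therefore bound $R_5$ from below and $R_2$ from above.

Consider nonconstant affine functions $h_i(z)=b_i+za_i$, $i=1,\dots,N$, of a row $z\in\mathbf R^n$. Repetitions are allowed. Call an open ball *clean* if no $h_i$ vanishes on it and there is an index $j$ such that $|h_j|\le|h_i|$ on the whole ball for all $i$.

**Lemma 1** *Let $B(z,r)$ be clean for the functions $h_x(z)=(C_1+z)x$, $x\in X\setminus\{0\}$. If $D$ is obtained from $C$ by adding $z$ to the first row, then $\rho_5(D)\ge r$.*

*Proof.* If $0\in X$, then $0$ is the only minimizer of the first criterion throughout the ball. Otherwise let $|h_{x^0}|$ be least on the ball. For $x\ne\pm x^0$ the function $|h_x|-|h_{x^0}|$ is affine, nonconstant and nonnegative there, hence positive. So the first criterion is minimized exactly on $X\cap\{x^0,-x^0\}$, and no other criterion separates $x^0$ from $-x^0$. ■

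## 3. Auxiliary statements

Put

$$\nu_i=\|a_i\|_1,\qquad d_i(z)=|h_i(z)|/\nu_i,\qquad \Phi=\sum_{i=1}^N d_i .$$

Thus $d_i(z)$ is the distance from $z$ to the hyperplane $h_i=0$. For a function $G$ write

$$\Delta G(z,v)=G(z+v)+G(z-v)-2G(z).$$

This is nonnegative if $G$ is convex. We say that $G$ is *$\kappa$-flat at $z$* if $\Delta G(z,v)\le\kappa\|v\|^2$ for all $v$.

**Lemma 2** *Let $G$ be the maximum of a finite family of affine functions, and let $G$ be $\kappa$-flat at $z$. If $\varphi,\varphi'$ belong to the family and $\varphi(z)=G(z)$, then*

$$\varphi(z)-\varphi'(z)\ge\frac{\|\nabla\varphi'-\nabla\varphi\|_1^2}{4\kappa}.$$

*Proof.* Put $A=\nabla\varphi'-\nabla\varphi$. Then

$$\kappa\|v\|^2\ge\varphi'(z+v)+\varphi(z-v)-2\varphi(z)=\varphi'(z)-\varphi(z)+vA.$$

Take $v=\|A\|_1(\operatorname{sign}A)^T/(2\kappa)$. ■

**Lemma 3** *Let $\Phi$ be $\kappa$-flat at $z$. Then*

(i) *$d_i(z)\ge1/(2\kappa)$ for all $i$;*

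(ii) *if $\|u\|\le1$ and $\theta,t>0$, then at most $2\kappa t/\theta^2$ indices satisfy both $d_i(z)\le t$ and $|ua_i|\ge\theta\nu_i$.*

*Proof.* We have $\Delta d_i(z,v)=2\max\{0,\ |va_i|/\nu_i-d_i(z)\}$. For (i), take $v=(\operatorname{sign}a_i)^T/\kappa$. For (ii), take $v=2tu/\theta$. Each index in question then contributes at least $2t$ to $\Delta\Phi(z,v)$, which is at most $4\kappa t^2/\theta^2$. ■

Define

$$Q(z)=\sum_{q=1}^n w_qz_q^2,\qquad w_q=\sum_{i=1}^N|a_{iq}|/\nu_i .$$

Since $\sum_qw_q=N$, the function $Q$ is $2N$-flat everywhere.

**Lemma 4** *The function $\Phi-Q$ has a global maximizer $z_0$ with $\|z_0\|\le1/2$. At this point $\Phi$ is $2N$-flat.*

*Proof.* The function $\Phi$ is $w_q$-Lipschitz in the coordinate $z_q$. If $|z_q|>1/2$, replacing $z_q$ by $\frac12\operatorname{sign}z_q$ lowers $Q$ by at least $w_q(|z_q|-1/2)$, so it does not lower $\Phi-Q$. Hence the maximum over the cube $\|z\|\le1/2$ is global. At a maximizer, $\Delta\Phi\le\Delta Q$. ■

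## 4. Arbitrary feasible sets

**Theorem 1** *There is an absolute constant $\gamma>0$ such that, for all $m,n,X,C$ as in Section 2 and all $\delta>0$,*

$$R_5(X,C,\delta)\ge\frac{\gamma\,\delta}{N\log^4N}.$$

*It suffices to correct the first row of $C$.*

We first prove a geometric statement with a weak dependence on $n$.

**Proposition 1** *There is an absolute constant $\gamma_1>0$ with the following property. For $n,N\ge2$, any $N$ nonconstant affine functions on $\mathbf R^n$ have a clean ball $B(y,r)$ with $\|y\|\le3$ and $r\ge\gamma_1/(N\log^4(nN))$.*

The idea is as follows. On a ball of radius about $t$, the functions whose hyperplanes are far enough away keep their signs. We add one convex term that separates those among them whose gradients differ substantially. A few scales later, the remaining competitors have nearly equal gradients, and Lemma 3 shows that there are only $O(Nt)$ of them. A second convex term then separates these.

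*Proof.* **Step 1: parameters.** Let $p=2\log n$ and $\psi(v)=\|v\|_p^2$. Then $\|v\|^2\le\psi(v)\le2\|v\|^2$. For $p\ge2$ one has $\Delta\psi(z,v)\le2(p-1)\psi(v)$ (see Ball et al., 1994). Hence $\psi$ is $\sigma$-flat everywhere, where $\sigma=8\log n$.

Let $M$ be the least positive integer with $2^M\ge2^{22}N\sigma M$. Then $M=O(\log(nN))$. Put

$$\kappa=4N,\qquad \alpha=\frac{2N}{\sigma M},\qquad \eta=\frac\alpha\kappa=\frac1{2\sigma M},\qquad r=10^{-9}\,\frac{\eta^2}{\kappa},\qquad t_k=2^{-k}.$$

This $r$ has the required size. Choose the integer $l\ge1$ with

$$\eta/5120<2^{-l}\le\eta/2560 .$$

**Step 2: construction.** Start with $\Theta_0=\Phi-Q$ and the point $z_0$ of Lemma 4. Suppose that $\Theta_k$ and its global maximizer $z_k$ have been constructed, where $0\le k<M$. Put $B_k=B(z_k,3t_k)$ and

$$U_k=\{i:\ d_i(z_k)\ge8t_k\},\qquad g_k=\min_{i\in U_k}|h_i(z_k)|,\qquad F_k=\{i\in U_k:\ |h_i(z_k)|\le4g_k\}.$$

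For $i\in U_k$ let $h_i^k=h_i\operatorname{sign}h_i(z_k)$. Then $h_i^k=|h_i|>0$ on $B_k$. Define

$$P_k=-\frac{\alpha t_k^2}{g_k}\,\min_{i\in F_k}h_i^k .$$

If $U_k=\emptyset$, put $F_k=\emptyset$ and $P_k=0$. Since $\nu_i\le g_k/(2t_k)$ for $i\in F_k$, the convex function $P_k$ is $(\alpha t_k/2)$-Lipschitz.

If $k\ge l$ and $F_{k-l}\ne\emptyset$, let $E_k$ consist of those $i\in F_{k-l}$ for which $h_i^{k-l}$ is least among the functions $h_e^{k-l}$, $e\in F_{k-l}$, at some point of $B_k$. Define

$$S_k=\sum_{i\in E_k}\frac{\alpha t_k}{2|E_k|}\max\left\{0,\ \max_e\frac{h_i^{k-l}-h_e^{k-l}}{\|\nabla h_i^{k-l}-\nabla h_e^{k-l}\|_1}\right\},$$

where $e$ ranges over the indices in $E_k$ with nonzero denominator. In all other cases put $S_k=0$. The terms of $S_k$ are convex, and $S_k$ is also $(\alpha t_k/2)$-Lipschitz.

Finally, put

$$\Theta_{k+1}(z)=\Theta_k(z)+P_k(z)+S_k(z)-\alpha\psi(z-z_k).$$

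This function tends to $-\infty$ at infinity. Let $z_{k+1}$ be a global maximizer.

We record two properties. First, $\Theta_{k+1}(z_{k+1})\ge\Theta_{k+1}(z_k)$ and $\Theta_k(z_{k+1})\le\Theta_k(z_k)$. Therefore

$$\alpha\|z_{k+1}-z_k\|^2\le\alpha t_k\|z_{k+1}-z_k\|,$$

that is, $\|z_{k+1}-z_k\|\le t_k$. For $y=z_M$ we obtain

$$\|y-z_k\|<2t_k\quad(0\le k<M),\qquad\|y\|\le3. \tag{1}$$

Second, $\Theta_s$ is a sum of convex functions minus a function that is everywhere $\kappa$-flat, because $2N+M\alpha\sigma=\kappa$. Since $\Delta\Theta_s(z_s,v)\le0$, we have for $0\le s\le M$:

$$\Phi,\ \text{every }P_k\text{ and every term of }S_k\text{ with }k<s\ \text{are }\kappa\text{-flat at }z_s. \tag{2}$$

**Step 3: choice of a scale.** Let $j$ minimize $|h_j(y)|$, and put $g=|h_j(y)|$. We show that $|h_j|\le|h_i|$ on $B(y,r)$ for every $i$.

By (2) and Lemma 3, $d_i(y)\ge1/(2\kappa)\ge3r$ for all $i$. Hence on $B(y,r)$ each $|h_i|$ lies between $\frac23|h_i(y)|$ and $\frac43|h_i(y)|$. In particular no $h_i$ vanishes there, and the indices with $|h_i(y)|\ge2g$ are settled.

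Fix $i$ with $|h_i(y)|<2g$. Put $d=\min\{d_i(y),d_j(y)\}$, and let $k\ge0$ be least with $10t_k\le d$. Then

$$k=0\ \text{ or }\ d<20t_k,\qquad\text{and in both cases}\quad t_k\ge\frac1{40\kappa}. \tag{3}$$

Consequently $2^{k+l}\le40\kappa\cdot5120/\eta<2^{21}N\sigma M$, so $k+l<M$. Also $r\le t_{k+l}$. By (1),

$$B(y,r)\subseteq B_k\cap B_{k+l}. \tag{4}$$

By (1) again, $i,j\in U_k$, and every $e\in U_k$ satisfies

$$\tfrac45|h_e(y)|\le|h_e(z_k)|\le\tfrac43|h_e(y)|.$$

It follows that $\frac45g\le g_k\le\frac43g$ and $|h_i(z_k)|\le\frac83g\le4g_k$. Thus $i,j\in F_k$.

For the rest of the proof write $h_e$ for $h_e^k$ and $a_e$ for its gradient, $e\in F_k$. By (4), it remains to prove that $h_j\le h_i$ on $B(y,r)$.

Let $k<s\le M$, and let $h_{e_0}$ be least at $z_s$ among the functions indexed by $F_k$. Lemma 2, applied to $P_k$ by means of (2), gives

$$h_e(z_s)-h_{e_0}(z_s)\ge\frac{\eta t_k^2}{4g_k}\|a_e-a_{e_0}\|_1^2\ge\frac{3\eta t_k^2}{16g}\|a_e-a_{e_0}\|_1^2,\qquad e\in F_k. \tag{5}$$

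**Step 4: comparison of $h_i$ and $h_j$.** There are two cases.

*Case 1: $k\ge1$ and $\nu_i>2\nu_j$.* Here $d_i(y)<2g/\nu_i<d_j(y)$, so $d_i(y)=d<20t_k$. Therefore

$$\|a_i-a_j\|_1\ge\frac{\nu_i}2\ge\frac g{40t_k}.$$

Using (5) with $s=M$ and $e_0=j$, and then (3), we obtain

$$h_i(y)-h_j(y)\ge\frac{3\eta t_k}{640}\|a_i-a_j\|_1\ge r\|a_i-a_j\|_1 .$$

Hence $h_j\le h_i$ on $B(y,r)$.

*Case 2: $k=0$ or $\nu_i\le2\nu_j$.* Put $E=E_{k+l}$. Since $y\in B_{k+l}$, we have $j\in E$. We claim that

$$|E|\le8000\,\kappa t_k. \tag{6}$$

For $k=0$ this follows from $|E|\le N$. Let $k\ge1$. Then $d_i(y)\ge g/(2\nu_j)=d_j(y)/2$, so (3) gives

$$g<40t_k\nu_j. \tag{7}$$

Take $s=k+l$ in (5). If $e\in E$, then $h_e\le h_{e_0}$ somewhere in $B_{k+l}$. Thus the left side of (5) is at most $3t_{k+l}\|a_e-a_{e_0}\|_1$. Together with (7), this yields

$$\|a_e-a_{e_0}\|_1\le\frac{16g\,t_{k+l}}{\eta t_k^2}\le\frac{640\cdot2^{-l}}{\eta}\,\nu_j\le\frac{\nu_j}4 .$$

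This holds for $e=j$ too, so $\|a_e-a_j\|_1\le\nu_j/2$ for all $e\in E$. In particular, $\nu_j/2\le\nu_e\le3\nu_j/2$. With $u=(\operatorname{sign}a_j)^T$ we get

$$ua_e\ge\frac{\nu_j}2\ge\frac{\nu_e}3,\qquad d_e(z_k)\le\frac{4g_k}{\nu_e}\le\frac{32g}{3\nu_j}\le430t_k .$$

Lemma 3(ii) at $z_k$ gives $|E|\le18\cdot430\,\kappa t_k$, which proves (6).

Now consider the term of $S_{k+l}$ with index $j$. Its value at $y$ is zero, and it is $\kappa$-flat there by (2). Apply Lemma 2 with $\varphi=0$. For $e\in E$ with $a_e\ne a_j$ we obtain

$$\frac{h_e(y)-h_j(y)}{\|a_e-a_j\|_1}\ge\frac{\eta t_{k+l}}{8|E|}\ge\frac{\eta\,2^{-l}}{64000\,\kappa}\ge r .$$

Thus $h_j\le h_e$ on $B(y,r)$. If $a_e=a_j$, the same inequality holds because it holds at $y$. By (4) and the definition of $E$, at each point of $B(y,r)$ the minimum over $F_k$ is attained in $E$. Hence $h_j\le h_i$ there.

Proposition 1 is proved. ■

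*Proof of Theorem 1.* Let $Y$ be the linear span of $X$, so that $\dim Y\le N$. We use the following theorem of Talagrand (1990). For an absolute constant $c$ and some $n'$ with $2\le n'\le cN\log N$, there is a linear map $T:Y\to\mathbf R^{n'}$ such that

$$\tfrac12\|x\|_1\le\|Tx\|_1\le\|x\|_1,\qquad x\in Y .$$

Consider the nonconstant functions $\tilde h_x(w)=C_1x+wTx$, $x\in X\setminus\{0\}$. Repeat one of them if necessary, so that there are $N$. After scaling the argument by $\delta/3$, Proposition 1 gives a clean ball $B(w,r)$ with $\|w\|\le\delta$ and $r\ge2\gamma\delta/(N\log^4N)$, for an absolute $\gamma>0$.

The functional $x\mapsto wTx$ on $(Y,\|\cdot\|_1)$ has norm at most $\delta$. By the Hahn–Banach theorem it is represented by a row $z$ with $\|z\|\le\delta$. Similarly, if $\|v\|<r/2$, the functional $Tx\mapsto vx$ is represented by a row $w'$ with $\|w'\|<r$. Then

$$(C_1+z+v)x=\tilde h_x(w+w'),\qquad x\in X\setminus\{0\}.$$

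So $B(z,r/2)$ is clean for the original functions, and Lemma 1 applies.

Theorem 1 is proved. ■

**Corollary 1** *For every $\varepsilon>0$, any problem $Z^m(C)$ can be corrected by at most $\gamma^{-1}\varepsilon N\log^4N$ so that all five of its radii are at least $\varepsilon$.*

## 5. Bounds without logarithms

We need Corollary 3.3 of Akopyan and Karasev (2012), in the following form. Given $K$ affine functions, every $l_\infty$ ball of radius $t$ contains a ball of radius $t/K$ on which one fixed function is least.

**Theorem 2** *For all $m,n,X,C$ as in Section 2 and all $\delta>0$:*

(i) *$R_5\ge\delta/(3nN)$;*

(ii) *$R_5\ge\delta/(160N)$ if all nonzero points of $X$ have the same $l_1$ norm;*

(iii) *$R_5\ge\delta/(8\min\{n,N\})$ if $X\subseteq\{0,1\}^n$.*

*Proof.* In each case we find a clean ball for the functions of Lemma 1. In (i) and (ii) we scale so that $\delta=1$.

(i) This is a volume argument. Discard repetitions, so that no two functions agree up to sign. For an index $j$ and a sign vector $s$, consider the piece

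$$W=\{z\in B(0,1):\ 0<s_jh_j(z)<s_ih_i(z)\ \text{ for all }i\ne j\}.$$

The pieces are convex and disjoint. They cover the cube apart from finitely many hyperplanes.

On a line contained in none of these hyperplanes, any two of the functions $h_i^2$ agree at most twice. Their lower envelope therefore has at most $2N-1$ intervals (Davenport and Schinzel, 1965). There are also at most $N$ sign changes, so the line meets at most $3N-1$ pieces. Hence, for each coordinate direction $e_q$, the projections of the pieces along $e_q$ have total $(n-1)$-volume at most $(3N-1)2^{n-1}$.

Put $r=1/(3nN)$. For $q=1,\dots,n$ in turn, replace each piece $W$ by $\{z:\ z+[-r,r]e_q\subseteq W\}$. This preserves convexity and removes a volume of at most $2r$ times that of the projection. The total loss is at most $2^nrn(3N-1)<2^n$. Any remaining point is the centre of a clean ball of radius $r$.

(ii) Here comparing the $|h_i|$ is the same as comparing the $d_i$. Take $z_0$ from Lemma 4, and let $d=d_j(z_0)=\min_id_i(z_0)$. By Lemma 3, $d>0$. Change signs so that all $h_i$ are positive on $B(z_0,d)$. If $d\ge1/2$, the result of Akopyan and Karasev gives a clean ball of radius $1/(2N)$ in $B(z_0,1/2)$.

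Let $d<1/2$. Put $u=(\operatorname{sign}a_j)^T$, $\theta_i=ua_i/\nu_i$ and

$$B'=B\left(z_0-\tfrac45du,\ \tfrac15d\right)\subseteq B(z_0,d)\subseteq B(0,1).$$

On $B'$ we have $d_j\le\frac25d$ and $d_i\ge d_i(z_0)-\frac45d\theta_i-\frac15d$. If $d_i$ is least somewhere in $B'$, then

$$d\le d_i(z_0)\le\tfrac35d+\tfrac45d\theta_i .$$

Thus $\theta_i\ge1/2$ and $d_i(z_0)\le2d$. By Lemma 3(ii) with $\kappa=2N$, there are at most $32Nd$ such indices. Applying the result of Akopyan and Karasev to them, we obtain a clean ball in $B'$ of radius $(d/5)/(32Nd)=1/(160N)$.

(iii) Put $K=\min\{n,N\}$ and $\mathbf 1=(1,\dots,1)$. Below, $x$ ranges over $X\setminus\{0\}$. There are a row $c$ and an open interval $I$ of length $\delta/K$ such that

$$\|c+t\mathbf 1-C_1\|\le\delta,\qquad(c+t\mathbf 1)x\ne0\qquad\text{for all }t\in I\text{ and all }x.$$

Indeed, if $K=N$, take $c=C_1$; at most $N$ values of $t$ in $(-\delta,\delta)$ are forbidden. If $K=n$, round $C_1$ to a nearest point $c$ of $\delta\mathbf Z^n$ and take $I=(0,\delta/n)$.

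Write $I=(t_0-2\beta,t_0+2\beta)$, where $\beta=\delta/(4K)$. Call $x$ positive or negative according to the sign of $(c+t\mathbf 1)x$ on $I$. Negating $C_1$, $c$ and $I$ if necessary, assume that the minimum $\mu$ of $|(c+t_0\mathbf 1)x|$ is attained at a positive solution.

Put $b=c+(t_0-\beta)\mathbf 1$, and let $x^0$ minimize $bx$ over the positive solutions. Then $bx^0\le\mu$, and

$$bx\ge\beta\|x\|_1\ \text{ for positive }x,\qquad -bx\ge\mu+\beta\|x\|_1\ \text{ for negative }x.$$

Define $b'=b+\frac\beta2(\mathbf 1-2(x^0)^T)$. It lies coordinatewise between two rows $c+t\mathbf 1$ with $t\in I$, so $\|b'-C_1\|\le\delta$.

Let $\|v\|<\beta/2$. Since $\|b'+v-b\|<\beta$, no value $(b'+v)x$ vanishes or changes sign. For negative $x$,

$$|(b'+v)x|\ge\mu\ge bx^0\ge(b'+v)x^0 .$$

For positive $x$, the identity $(\mathbf 1-2(x^0)^T)(x-x^0)=\|x-x^0\|_1$ gives $(b'+v)(x-x^0)\ge0$. Hence $B(b'-C_1,\beta/2)$ is clean.

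Theorem 2 is proved. ■

## 6. Conclusions

Theorems 1 and 2 and the examples of Section 7 give the following bounds, valid for each of the five types of stability.

| Feasible sets | Always attainable | Cannot be exceeded in some instance |
|---|---|---|
| $N\ge3$ integer points | $\gamma\delta/(N\log^4N)$ | $8\delta/(N-1)$ |
| $N\ge3$ integer points, $n$ fixed | $\delta/(3nN)$ | $8\delta/(N-1)$ |
| $N\ge3$ points of equal $l_1$ norm | $\delta/(160N)$ | $8\delta/(N-1)$ |
| At most $N$ Boolean points, $K=\min\{n,N\}\ge17$ | $\delta/(8K)$ | $32\delta/K$ |

We have not decided whether the logarithmic factor in the first line can be removed. The constant $\gamma$ is very small, and the proof of Theorem 1 does not give an efficient algorithm for finding the correction.

**Remark 1** For the Euclidean norm, Lemmas 2–4 and the proof of Proposition 1 remain valid with $Q(z)=N\|z\|_2^2$, $\psi(z)=\|z\|_2^2$ and $\sigma=2$. Gradients are then measured in $l_2$, and sign vectors are replaced by unit vectors. In Lemma 4 one projects radially onto the ball of radius $1/2$. This gives a clean ball of radius of order $\delta/(N\log^2N)$ in every dimension.

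## 7. Examples

In each example $D$ is an arbitrary matrix with $\|D-C\|\le\delta$. We perturb its first row so that every old optimum is lost. In Examples 1 and 2 the number $m$ and the other rows are arbitrary, and zero coordinates may be appended to the solutions.

The first example shows that the exponent of $N$ in Theorem 1 and in Theorem 2(i), (ii) is optimal.

**Example 1** Let $K=N-1\ge2$, $X=\{x^0,\dots,x^K\}$, $x^k=(k,k-K)^T$ and $C_1=(3\delta,3\delta)$. All solutions have $l_1$ norm $K$. For $D_1=(c_1,c_2)\in[2\delta,4\delta]^2$,

$$|D_1x^k|=(c_1+c_2)|k-s|,\qquad s=\frac{Kc_2}{c_1+c_2}\in\left[\frac K3,\frac{2K}3\right].$$

The largest index $k_0$ minimizing this criterion satisfies $s-\frac12\le k_0\le s+\frac12<K$. Add $(-\varepsilon,\varepsilon)$ to $D_1$, where $\varepsilon>8\delta/K$. Then $s$ grows by more than $1$, so $x^{k_0+1}$ becomes strictly better than every $x^k$ with $k\le k_0$. Hence $R_2\le8\delta/(N-1)$.

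The next example matches Theorem 2(iii).

**Example 2** Let $K\ge17$ and $X=\{x^1,\dots,x^K\}\subset\{0,1\}^K$, where $x^k$ has ones exactly in its first $k$ positions. Put $C_1=(-K\delta,3\delta,\dots,3\delta)$.

The sequence $y_k=D_1x^k$ starts in $[-(K+1)\delta,-(K-1)\delta]$ and has increments in $[2\delta,4\delta]$. The last index $k_0$ with $y_{k_0}\le0$ therefore satisfies

$$(K-1)/4<k_0\le(K+3)/2\le K-2 .$$

Only $x^{k_0}$ and $x^{k_0+1}$ can be optimal. Subtract $\varepsilon=32\delta/K<2\delta$ from every entry of $D_1$. The sequence remains strictly increasing, and its term with index $k_0+2$ becomes at most $8\delta-(k_0+2)\varepsilon\le0$. Thus $x^{k_0+2}$ is strictly better than both old candidates, and $R_2\le32\delta/K$.

The last example shows that the Boolean guarantee $\delta/(8n)$ has no polynomial analogue once the entry $-1$ is allowed.

**Example 3** Let $X=\{-1,0,1\}^n\setminus\{0\}$, $m=2$, $C_1=0$ and $C_2=3n\delta\,(1,3,\dots,3^{n-1})$. For $x'\ne\pm x$ the numbers $|C_2x|$ and $|C_2x'|$ differ by at least $3n\delta$, and the correction changes each by at most $n\delta$. Hence $L^2(D)=\{x^0,-x^0\}$ for some $x^0$.

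Choose $q$ with $x_q^0\ne0$. The $2^{n-1}$ subset sums of the other entries of $D_1$ lie in an interval of length $(n-1)\delta$. So there is $x\in X$ with $x_q=0$ and

$$|D_1x|\le\varepsilon=\frac{(n-1)\delta}{2^{n-1}-1}.$$

Change one entry of $D_1$ in the support of $x$ by at most $\varepsilon$, making the first criterion zero at $x$. If it now also vanishes at $x^0$, change the $q$-th entry by a nonzero amount smaller than $\varepsilon$. Then neither $x^0$ nor $-x^0$ is optimal, and $R_2\le(n-1)\delta/(2^{n-1}-1)$.
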